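# The Quantum Query Complexity of Learning Symmetric Juntas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider exact learning, from quantum membership queries, of a known symmetric function applied to $k$ unknown variables. For every symmetric function, we determine the number of queries up to a factor $O(\log k)$, in terms of a quantity that can be read off its list of values.

For two basic families we determine it up to a constant. If $1\le t\le k/2$, the threshold-$t$ function takes $\Theta(\sqrt{k/t}+\log k)$ queries and the exact-$t$ function takes $\Theta(\sqrt{k/t}+t^{1/4})$. This settles an open problem of Belovs.

## 1 Introduction

Finding the few variables on which a function depends is a basic task in learning theory, and one in which quantum queries can help a great deal. We consider a version proposed by Ambainis and Montanaro [2] and studied in depth by Belovs [4]. The learner knows a symmetric function $h$ of $k$ bits. The target applies $h$ to an unknown set of $k$ out of $n$ variables, and the learner must find this set using membership queries.

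A classical learner needs $\Omega(k\log(n/k))$ queries, whatever $h$ is. The quantum complexity is bounded independently of $n$, and it varies widely with $h$. Parity takes one query [5]. The OR function, for which the problem is combinatorial group testing, takes $\Theta(\sqrt k)$ queries, and the exact-half function takes $\Theta(k^{1/4})$ [4]. Majority was recently shown to take only $O(\log k)$ [13].

These results concern individual functions, and they leave open which property of $h$ governs the complexity. Even the functions lying between OR and majority were not understood. Belovs's constructions for exact-half and majority use the symmetry of these functions about the weight $k/2$, and he posed the exact-$t$ and threshold-$t$ functions as an open problem [4, Section 1].

Our main result determines the complexity of every symmetric $h$ up to one logarithmic factor. We attach to $h$ a sequence of numbers $\beta_s$, indexed by scales $s=1,2,4,\ldots$ up to $k$. Each measures how far $h$ is from constant on short windows of Hamming weights. The complexity lies between the maximum and the sum of the numbers $\beta_s^{-1/2}$.

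For both families in Belovs's problem we obtain matching bounds at every $t$. The answer for exact-$t$ is not monotone. It falls from $\sqrt k$ at $t=1$ to $k^{1/6}$ at $t=k^{2/3}$, and then rises to $k^{1/4}$ at $t=k/2$. We also find that OR is, up to a constant, the hardest symmetric function to learn.

The upper bound comes from the dual adversary method, whose main difficulty is that it imposes an exact equality for every pair of concepts. We meet these equalities by working in the algebra of permutation-invariant kernels on $k$-sets. There, crude solutions for separate distance scales can be multiplied, added and corrected at a controlled cost. All our results concern queries, and we make no claim about running time.

### 1.1 Related Work

Atıcı and Servedio [3] used Fourier sampling to learn and test general juntas. Ambainis and Montanaro [2] proved the $\Omega(\sqrt k)$ lower bound for group testing. Belovs [4] matched it, solved exact-half, and gave an $O(k^{1/4})$ bound for majority. He also expressed the complexity of a general $h$ as an optimization problem with a continuum of spectral constraints. We do not use that formulation, but we do use an idea from his group testing algorithm: condition a $p$-biased query on the size of its intersection with the hidden set, and integrate over $p$.

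Montanaro and Shao [15] gave time-efficient algorithms for OR, exact-half and majority. The $O(\log k)$ bound for majority is due to Krivcenko, Nguyen and de Wolf [13]. Our theorems recover their bound and Belovs's two tight bounds as special cases.

The description of permutation-invariant kernels on $k$-sets by $k+1$ extreme kernels belongs to the theory of the Johnson scheme [6]. Kothari and Livni [12] used these coordinates for kernel learning. We use their limit for large $n$, and prove the properties we need directly. Our logarithmic lower bound borrows the harmonic weights and the use of Hilbert's inequality from the ordered search bound of Høyer, Neerbek and Shi [10].

## 2 Problem Setup and Notations

We view a symmetric function as a map $h:\{0,\ldots,k\}\to\{0,1\}$ on Hamming weights. Throughout, $h$ is nonconstant and $n\ge 2k$. Each $k$-subset $A\subseteq[n]$ defines a concept
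$$c_A(S)=h(|A\cap S|),\qquad S\subseteq[n].$$
A query applies the unitary $|S,b\rangle\mapsto|S,b\oplus c_A(S)\rangle$. We let $Q_n(h)$ be the least number of queries with which a quantum algorithm outputs $A$ with probability at least $2/3$, for every $A$.

**Definition 1 (Jumps).** An integer $t\in[k]$ is a *jump* of $h$ if $h(t-1)\neq h(t)$. For every $t\in[k]$ we put $\bar t=\min(t,k+1-t)$.

Let $\mathcal D$ be the set of powers of two in $[1,k]$.

**Definition 2 (Profile).** For $s\in\mathcal D$ and $t\in[k]$, put $\ell=\ell_s(t)=\sqrt{\bar t/s}$ and define the window
$$I_s(t)=\{t-\lceil\ell\rceil,\ldots,t+\lceil\ell\rceil-1\}\subseteq\{0,\ldots,k\}.$$
Let $m_s(t)$ be the smaller of the number of zeros and the number of ones of $h$ in this window. The *profile* of $h$ is
$$\beta_s=\max_{t\in[k]}\ m_s(t)\cdot\min\{\ell_s(t)^{-1},\ \ell_s(t)^2\}.$$

When $\ell>1$, the quantity being maximized is, up to a constant, the density of the rarer value in the window. When $\ell\le1$, it equals $\bar t/s$ at a jump and $0$ elsewhere. In particular $0<\beta_s\le2$.

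Replacing $h(x)$ by $h(k-x)$ amounts to complementing every query. This *reflection* exchanges $t$ with $k+1-t$ and changes neither the profile nor the complexity. The letters $c,C$ denote positive absolute constants whose values may change from line to line.

## 3 Main Results

Our first theorem applies to every symmetric function. The upper bound is proved in Appendix A and the lower bound in Appendix B.

**Theorem 1.** For every nonconstant $h$ and every $n\ge2k$,
$$c\max_{s\in\mathcal D}\beta_s^{-1/2}\ \le\ Q_n(h)\ \le\ C\sum_{s\in\mathcal D}\beta_s^{-1/2}.$$

The sum has $\lfloor\log_2k\rfloor+1$ terms, so the two sides differ by at most a logarithmic factor.

### 3.1 Corollaries and Improvements

#### 3.1.1 A logarithmic lower bound

For functions with few jumps there is a second lower bound, proved in Appendix C.

**Theorem 2.** If $h$ has $\nu$ jumps and $n\ge 2k$, then $Q_n(h)\ge c\log(k+1)/\nu$.

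Parity and majority both have $1/2\le\beta_s\le2$ for all $s$. Parity takes one query, while majority takes $\Omega(\log k)$ by Theorem 2. Thus each side of Theorem 1 is attained, and the gap between them cannot be closed using only the orders of magnitude of the $\beta_s$.

#### 3.1.2 Threshold and exact-weight functions

The next theorem answers Belovs's question. It is proved in Appendix D, as is the corollary that follows it.

**Theorem 3.** Let $n\ge2k$.

1. If $h(x)=\mathbf 1[x\ge t]$ and $1\le t\le(k+1)/2$, then $Q_n(h)=\Theta(\sqrt{k/t}+\log k)$.
2. If $h(x)=\mathbf 1[x=t]$ and $1\le t\le k/2$, then $Q_n(h)=\Theta(\sqrt{k/t}+t^{1/4})$.

All other values of $t$ reduce to these by reflection and negation.

#### 3.1.3 Group testing is the hardest case

A single jump already gives an upper bound, regardless of how $h$ behaves elsewhere.

**Corollary 1.** If $t$ is a jump of $h$, then $Q_n(h)=O(\sqrt{k/\bar t}+\bar t^{\,1/4})$. In particular, $Q_n(h)=O(\sqrt k)$ for every nonconstant $h$.

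## 4 Technical Overview

**Reduction to functions of the distance.** The dual adversary method assigns a cost to every function of the distance $r=|A\setminus B|$ that vanishes at $0$. Our task is to bound the cost of $\mathbf 1[r\neq0]$. Multiplying by a positive semidefinite kernel with unit diagonal never increases the cost. We therefore measure functions of $r$ by the $\ell_1$ norm of their coefficients in a basis of $k+1$ such kernels.

**One scale at a time.** Replacing $R=k/s$ elements of $A$ moves an intersection of size about $t$ by roughly $\sqrt{\bar t/s}$. This explains the windows of Definition 2. From the best window we build a function $G$ of cost $O(1/(R\sqrt{\beta_s}))$, using biased queries and a smooth weight on the bias.

For $r\gg R$, the function $G$ behaves like $1/(r+1)$, whatever the pattern of zeros and ones in the window. The reason is that a binomial variable with $r$ trials and a uniformly random bias is uniform on $\{0,\ldots,r\}$. We need this approximation in the coefficient norm. It follows from an identity that converts derivatives in the bias into differences of consecutive coefficients.

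**Combining the scales.** We split $\mathbf 1[r\ne0]$ into pieces, one for each dyadic scale. The error made on one piece is a small multiple of the preceding piece, so the costs satisfy a contracting recursion. The piece at bounded distance has an explicit solution.

**Lower bounds.** For Theorem 1, the adversary replaces each element of $A$ with probability $1/(2s)$. For Theorem 2, it gives weight $1/R$ to distance $R$, and the cycle lemma bounds the effect of a query by a Hilbert matrix.

## 5 Background

### 5.1 The Adversary Bound

Let $f:\{0,\ldots,k\}\to\mathbb R$ satisfy $f(0)=0$. Define $\operatorname{cost}(f)$ as the infimum of
$$\max_A\Big(\sum_S\|u_{A,S}\|^2\Big)^{1/2}\cdot\max_B\Big(\sum_S\|v_{B,S}\|^2\Big)^{1/2}$$
over all families of vectors such that
$$\sum_{S:\,c_A(S)\ne c_B(S)}\langle u_{A,S},v_{B,S}\rangle=f(|A\setminus B|)\qquad\text{for all }A,B.$$
This is the filtered $\gamma_2$ norm of [14]. It is finite, because distinct concepts differ on some query. As a norm on a finite-dimensional space, it obeys the triangle inequality for series and integrals.

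**Fact 1 ([1, 9, 14]).** We have $Q_n(h)\le C\operatorname{cost}(\mathbf 1[r\neq0])$. Conversely, let $\Gamma\neq0$ be a real symmetric matrix indexed by $k$-sets, with zero diagonal. Let $\Gamma_S$ be obtained from $\Gamma$ by setting to zero the entries with $c_A(S)=c_B(S)$. Then
$$Q_n(h)\ge c\,\|\Gamma\|/\max_S\|\Gamma_S\|.$$

For matrices, $\|\cdot\|$ is the spectral norm. On nonnegative matrices it is monotone in the entries. It is also at most the geometric mean of the largest row sum and the largest column sum (the Schur test).

### 5.2 Binomial Estimates and Krawtchouk Functions

For $p\in(0,1)$, write $q=1-p$ and $\pi_p(x)=\binom kxp^xq^{k-x}$.

**Fact 2.** A sum of independent Bernoulli variables with total variance $v$ has a log-concave mass function, whose maximum is at most $C/\sqrt{1+v}$. Also,
$$\pi_p(x)\ge \frac{c}{\sqrt{x+1}}\exp\Big(-\frac{(x-kp)^2}{kpq}\Big).$$

Both statements are standard. The second follows from Stirling's formula and the bound of relative entropy by the $\chi^2$ divergence.

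For $z\in\{0,1\}^k$ of weight $x$, put
$$K_j(x)=\binom kj^{-1/2}\sum_{Z\subseteq[k],\,|Z|=j}\ \prod_{i\in Z}\frac{z_i-p}{\sqrt{pq}},\qquad \kappa_j(x)=\sqrt{\pi_p(x)}\,K_j(x).$$
We suppress the dependence on $p$. The products in the sum are orthonormal under the $p$-biased measure. Hence $(\kappa_j(x))_{0\le j,x\le k}$ is an orthogonal matrix, and $\kappa_0=\sqrt{\pi_p}$.

Let $\alpha_j=j(k+1-j)$, so that $\alpha_0=\alpha_{k+1}=0$. We use one operator on sequences and one on functions of $p$:
$$(\mathcal Lg)_j=\alpha_{j+1}(g_{j+1}-g_j)-\alpha_j(g_j-g_{j-1}),\qquad \Lambda_{xy}w=(pq\,w')'-\frac{(x-y)^2}{4pq}\,w.$$

**Fact 3.** For all $j,x,y$ and all $t\in[k]$,
$$\frac{d}{dp}\sum_{x<t}\kappa_j(x)^2=-\sqrt{\frac{\alpha_t}{pq}}\ \kappa_j(t-1)\kappa_j(t),\tag{1}$$
$$\mathcal L\big[\kappa_j(x)\kappa_j(y)\big]=\Lambda_{xy}\big[\kappa_j(x)\kappa_j(y)\big].\tag{2}$$
In (2), $\mathcal L$ acts on $j$ and $\Lambda_{xy}$ acts on $p$.

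These identities come from the classical description of Krawtchouk functions as matrix elements of rotations [11]. We include a derivation.

*Proof.* Let $|x\rangle\in(\mathbb C^2)^{\otimes k}$ be the normalized sum of the strings of weight $x$. Let $J_a$, for $a=1,2,3$, be half the sum of the $a$-th Pauli matrix over the $k$ factors. On the span of the vectors $|x\rangle$,
$$J_1=\tfrac12(E+E^\top),\qquad -iJ_2=\tfrac12(E-E^\top),\qquad J_3|x\rangle=(k/2-x)|x\rangle,$$
where $E|x-1\rangle=\sqrt{\alpha_x}\,|x\rangle$.

Put $p=\sin^2(\theta/2)$, so that $dp/d\theta=\sqrt{pq}$. The operator $O=e^{-i\theta J_2}$ acts on each factor by the matrix with columns $(\sqrt q,\sqrt p)$ and $(-\sqrt p,\sqrt q)$. Hence $\kappa_j(x)=\langle x|O|j\rangle$, and
$$\partial_\theta\,\kappa_j(x)^2=\sqrt{\alpha_x}\,\kappa_j(x-1)\kappa_j(x)-\sqrt{\alpha_{x+1}}\,\kappa_j(x)\kappa_j(x+1).$$
Summing over $x<t$ gives (1).

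For (2), let $\mathcal C(M)=\sum_a[J_a,[J_a,M]]$. The formulas for $J_a$ give $\mathcal C(|j\rangle\langle j|)=-\mathcal L\,|j\rangle\langle j|$. Conjugation by $O$ rotates the triple $(J_a)$, so it commutes with $\mathcal C$. Therefore $\Pi_j=O|j\rangle\langle j|O^{-1}$ satisfies $\mathcal C\Pi_j=-\mathcal L\Pi_j$.

We now compute $\mathcal C\Pi$ for $\Pi=\Pi_j$ in a second way. Since $\partial_\theta\Pi=-i[J_2,\Pi]$, we have $[J_2,[J_2,\Pi]]=-\partial_\theta^2\Pi$. Since $\Pi$ commutes with $\cos\theta\,J_3+\sin\theta\,J_1$, we have $[J_1,\Pi]=-\cot\theta\,[J_3,\Pi]$. The Jacobi identity and $[J_1,J_3]=-iJ_2$ then give
$$[J_1,[J_1,\Pi]]=-\cot\theta\,\partial_\theta\Pi+\cot^2\theta\,[J_3,[J_3,\Pi]].$$
The double commutator with $J_3$ multiplies the $(x,y)$ entry by $(x-y)^2$. On that entry, $-\mathcal C$ therefore acts as
$$\partial_\theta^2+\cot\theta\,\partial_\theta-\frac{(x-y)^2}{\sin^2\theta}.$$
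In the variable $p$ this operator is $\Lambda_{xy}$. ∎

## A Proof of Theorem 1: Upper Bound

By Fact 1, it suffices to prove
$$\operatorname{cost}(\mathbf 1[r\ne0])\le C\sum_{s\in\mathcal D}\beta_s^{-1/2}.$$
We first set up the algebra and treat bounded distances. We then construct the function for a single scale, and combine the scales in Section A.5.

### A.1 An algebra of kernels

For $0\le j\le k$, let
$$b_j(r)=\binom{k-r}{j}\Big/\binom kj=\binom{k-j}{r}\Big/\binom kr.$$
This is the probability that a random $j$-subset of $[k]$ misses a fixed $r$-subset. These functions form a triangular basis of the functions on $\{0,\ldots,k\}$, with $b_0=1$ and $b_k=\mathbf 1[r=0]$.

For $f=\sum_j\hat f_jb_j$, put $\|f\|=\sum_j|\hat f_j|$. We write $r$ also for the identity function, and we set
$$\sigma_R(r)=\frac{R}{R+r}\qquad(R>0).$$

**Lemma 1.**

1. $\|fg\|\le\|f\|\,\|g\|$. If $g(0)=0$, then $\operatorname{cost}(fg)\le\|f\|\operatorname{cost}(g)$.
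2. $\|\sigma_R\|=1$, $\ \|r\sigma_R\|\le2R$, and $\|r\|=2k$.
3. With $\hat f_{-1}=0$,
$$(r+1)f=\sum_{j=0}^k(k+1-j)(\hat f_j-\hat f_{j-1})\,b_j.\tag{3}$$

*Proof.* Let $Z\subseteq[k]$ be a random set with a permutation-invariant law. The probability that $Z$ misses $[r]$ is $\sum_j\Pr[|Z|=j]\,b_j(r)$, a function of norm $1$. Taking $Z$ to be a union of two independent sets gives $\|b_ib_j\|=1$, and hence $\|fg\|\le\|f\|\|g\|$.

The unit vectors $\binom kj^{-1/2}\sum_{Z\subseteq A,\,|Z|=j}|Z\rangle$ have inner products $b_j(|A\setminus B|)$. Tensoring a solution for $g$ with them shows that $\operatorname{cost}(b_jg)\le\operatorname{cost}(g)$. This completes item 1.

Including each element in $Z$ independently shows that $\|\lambda^r\|=1$ for $\lambda\in(0,1)$. The function $\sigma_R=\int_0^1R\lambda^{R-1}\lambda^r\,d\lambda$ is a mixture of these, so it also has norm $1$. The rest of item 2 follows from $r\sigma_R=R(1-\sigma_R)$ and $r=k(b_0-b_1)$.

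Item 3 follows from $r\,b_j=(k-j)(b_j-b_{j+1})$, where the right side is zero for $j=k$. ∎

### A.2 Bounded distances

**Lemma 2.** If $t$ is a jump, then $\operatorname{cost}(\sigma_1-b_k)\le\frac\pi2\big(\sqrt{k/\bar t}+\lceil\log_2\bar t\,\rceil\big)$.

*Proof.* By reflection, assume $t\le(k+1)/2$. Let $0\le d'<d\le k$, and suppose that $a=t-1-d'$ satisfies $0\le a\le k-d$. We claim that
$$\operatorname{cost}\big(\sigma_1(b_{k-d}-b_{k-d'})\big)\le\frac\pi2\sqrt{\frac{d-d'}{d'+1}}.\tag{4}$$

Fix $p$. For a set $Z\subseteq[n]$ of size $k-d$, let $\mu_Z$ be the law of the query consisting of the $a$ smallest elements of $Z$ and a $p$-biased subset of $[n]\setminus Z$. Define
$$u_{A,S}=\mathbf 1[|A\cap S|=t-1]\,\binom kd^{-1/2}\sum_{Z\subseteq A,\,|Z|=k-d}\sqrt{\mu_Z(S)}\,|Z\rangle.$$
Define $v_{B,S}$ in the same way, with $t$ in place of $t-1$. Their inner product vanishes unless $c_A(S)\ne c_B(S)$. Their squared norms sum over $S$ to
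$$P_0=\Pr[\mathrm{Bin}(d,p)=d']\qquad\text{and}\qquad P_1=\Pr[\mathrm{Bin}(d,p)=d'+1],$$
respectively.

Suppose $|A\setminus B|=r\le d$. A fraction $b_{k-d}(r)$ of the sets $Z\subseteq A$ lie in $B$. For such a set, conditioned on $|A\cap S|=t-1$, the query meets $A\setminus Z$ in a uniform $d'$-subset. Let $H$ count the elements of this subset that lie in $A\setminus B$. Its law does not depend on $p$, and
$$\sum_S\langle u_{A,S},v_{B,S}\rangle=P_0\,b_{k-d}(r)\,\Pr[\mathrm{Bin}(r,p)=H+1],$$
with the binomial variable independent of $H$.

Divide by $P_0$ and integrate over $p\in(0,1)$. Each value of $\mathrm{Bin}(r,p)$ in $\{0,\ldots,r\}$ receives total mass $1/(r+1)$, and $\Pr[H=r]=\binom{d'}r/\binom dr$. The result is therefore $\sigma_1(r)(b_{k-d}(r)-b_{k-d'}(r))$. For $r>d$, both this expression and the inner products vanish. The cost is at most
$$\int_0^1\sqrt{P_1/P_0}\,dp=\sqrt{\frac{d-d'}{d'+1}}\int_0^1\sqrt{p/q}\,dp,$$
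which proves (4).

Apply (4) first with $(d,d')=(k,t-1)$, at cost at most $\frac\pi2\sqrt{k/t}$. Then, starting from $d=t-1$, apply it repeatedly with $d'=\lfloor d/2\rfloor$ until $0$ is reached. These $\lceil\log_2t\rceil$ steps are allowed because $0\le a\le t-1\le k-d$. Each costs at most $\pi/2$. The functions telescope to $\sigma_1(b_0-b_k)=\sigma_1-b_k$. ∎

### A.3 Averaging over the bias

Let $S$ be a $p$-biased subset of $[n]$. For $|A\setminus B|=r$, define
$$T_p^{xy}(r)=\frac{\Pr[\,|A\cap S|=x,\ |B\cap S|=y\,]}{\sqrt{\pi_p(x)\pi_p(y)}}.$$

**Lemma 3.**

1. If $h(x)\ne h(y)$ for all $x\in U$ and $y\in V$, then $\operatorname{cost}\big(\sum_{x\in U,y\in V}T_p^{xy}\big)\le\sqrt{|U||V|}$.
2. $T_p^{xy}=\sum_j\kappa_j(x)\kappa_j(y)\,b_j$.
3. Each $\kappa_j(x)^2$ is a polynomial in $p$, and $\int_0^1\kappa_j(x)^2\,dp=1/(k+1)$.
4. For $N\ge1$ and $x<k$, we have $\sum_{j\le N}\kappa_j(x)^2\le C\sqrt{N/((k-x)p)}$.

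*Proof.* For item 1, take the scalars
$$u_{A,S}=\mathbf 1[|A\cap S|\in U]\sqrt{\Pr[S]/\pi_p(|A\cap S|)},$$
and define $v_{B,S}$ likewise from $V$. Their squares sum to $|U|$ and $|V|$.

For item 2, orthonormality of the products defining $K_j$ gives
$$\mathbb E\big[K_i(|A\cap S|)K_j(|B\cap S|)\big]=\mathbf 1[i=j]\,b_j(r).$$
The indicator of $x$ divided by $\sqrt{\pi_p(x)}$ equals $\sum_j\kappa_j(x)K_j$, and the claim follows.

For item 3, $T_p^{xx}(r)$ is the probability that $|B\cap S|=x$ given $|A\cap S|=x$. It equals $\Pr[\mathrm{Bin}(r,p)=H]$ for an independent $H\in\{0,\ldots,r\}$ whose law does not depend on $p$. It is thus a polynomial in $p$ with integral $1/(r+1)$. By (3), every coefficient of $1/(r+1)$ in the basis $(b_j)$ equals $1/(k+1)$.

For item 4, put $\delta=1/(2N)$ and average $T_p^{xx}(r)$ over $r\sim\mathrm{Bin}(k,\delta)$. By item 2, the result is
$$\sum_j(1-\delta)^j\kappa_j(x)^2\ \ge\ \frac12\sum_{j\le N}\kappa_j(x)^2.$$
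It is also the probability that a string of weight $x$ keeps its weight when each bit is independently resampled, with probability $\delta$, from the $p$-biased measure. The new weight is a sum of independent Bernoulli variables with variance at least $(k-x)\delta p/2$. Now apply Fact 2. ∎

For a smooth weight $w$ on $[0,1]$, define
$$F_w^{xy}=\int_0^1w(p)\,T_p^{xy}\,dp,\qquad \rho_w^{xy}=(k+1)\int_0^1w(p)\sqrt{\pi_p(x)\pi_p(y)}\,dp.$$
The next lemma says in what sense $F_w^{xy}$ is close to $\rho_w^{xy}/(r+1)$.

**Lemma 4.** Let $1\le s\le k/2$, $R=k/s$ and $M\ge1$, and write $\Lambda=\Lambda_{xy}$. Assume that $x=y$ or that $w$ vanishes near $0$ and $1$. Assume further that

- (a) $|\Lambda w|\le MR$ and $|\Lambda^2w|\le MR^2$;
- (b) for $z\in\{x,y\}$ and every $N\ge s$,
$$(k+1)\int_{\operatorname{supp}w}\sum_{j\le N}\kappa_j(z)^2\,dp\le M\sqrt{sN}.$$

Then
$$\big\|(r+1)\big((r+1)F_w^{xy}-\rho_w^{xy}\big)\big\|\le CM^2R.$$

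*Proof.* Let
$$g_j=(k+1)\int_0^1w\,\kappa_j(x)\kappa_j(y)\,dp,$$
so that $g_0=\rho_w^{xy}$. Define $e_j$ and $e'_j$ in the same way, with $\Lambda w$ and $\Lambda^2w$ in place of $w$.

By (2) and integration by parts, $\mathcal Lg=e$ and $\mathcal Le=e'$. There are no boundary terms. Indeed, either $w$ vanishes near the endpoints, or $x=y$, in which case all the functions are smooth and the boundary terms carry the factor $pq$. Summing these two identities gives
$$\alpha_j(g_j-g_{j-1})=\sum_{i<j}e_i,\qquad\alpha_j(e_j-e_{j-1})=\sum_{i<j}e'_i\qquad(1\le j\le k).\tag{5}$$

Put $\bar e_0=0$ and $\bar e_j=\frac1j\sum_{i<j}e_i$. By (3) and (5),
$$(r+1)F_w^{xy}-g_0=\frac1{k+1}\sum_{j=1}^k\bar e_j\,b_j.$$
Applying (3) again, the norm in the statement is at most
$$\sum_{j=1}^k|\bar e_j-\bar e_{j-1}|=|e_0|+\sum_{j=1}^{k-1}\frac{|e_j-\bar e_j|}{j+1}.\tag{6}$$

By (a), Lemma 3(3) and Cauchy–Schwarz, $|e_j|\le MR$ and $|e'_j|\le MR^2$. For $j\le s$, identity (5) then gives
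$$|e_j-e_{j-1}|\le\frac{MR^2}{k+1-j}\le\frac{2MR}s.$$
Hence $|e_j-\bar e_j|\le2MRj/s$, and the terms $1\le j\le s$ contribute at most $2MR$ to (6).

For the remaining terms, (a) and (b) give $\sum_{j\le N}|e_j|\le M^2R\sqrt{sN}$ whenever $N\ge s$. It follows that
$$\sum_{N<j\le2N}\frac{|e_j|+|\bar e_j|}{j+1}\le CM^2R\sqrt{s/N}.$$
Summing over $N=s,2s,4s,\ldots$ completes the proof. ∎

### A.4 A single scale

**Lemma 5.** There is an absolute constant $C_0\ge1$ with the following property. Let $s\in\mathcal D$, and suppose that $R=k/s\ge32$. Then there is a function $G$ with $G(0)=0$ such that
$$\operatorname{cost}(G)\le\frac{C_0}{R\sqrt{\beta_s}},\qquad\big\|(r+1)\big(1-(r+1)G\big)\big\|\le C_0R.$$

*Proof.* Let $t$ attain the maximum defining $\beta_s$. By reflection, assume $t\le(k+1)/2$. We will choose a weight $w$ and a set $\mathcal P$ of pairs $(x,y)$, and put
$$G=\frac{\sum_{(x,y)\in\mathcal P}F_w^{xy}}{\sum_{(x,y)\in\mathcal P}\rho_w^{xy}}.$$
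For every pair, we check that Lemma 4 applies with an absolute constant $M$ and that $\rho_w^{xy}\ge c$. The second inequality then follows from the triangle inequality, and only the cost remains to be bounded.

**Case 1: $t\le s$.** Here $t$ is a jump and $\beta_s=t/s$. Fix a smooth function $\zeta:[0,\infty)\to[-1,1]$ that equals $1$ on $[0,4]$, vanishes beyond $16$, and has integral zero. Let
$$w(p)=\zeta(Rp),\qquad\mathcal P=\{(x,x):0\le x<t\}.$$

In the variable $z=Rp$,
$$\Lambda_{xx}/R=z(1-z/R)\,\partial_z^2+(1-2z/R)\,\partial_z.$$
The coefficients and their derivatives are bounded on $[0,16]$, which gives (a). Condition (b) holds because $\sum_j\kappa_j(x)^2=1$ and the support of $w$ has length at most $16s/k$.

The function $p\mapsto(k+1)\pi_p(x)$ is a probability density with mean $(x+1)/(k+2)\le1/R$. By Markov's inequality, it puts mass at least $3/4$ on $[0,4/R]$. Hence $\rho_w^{xx}\ge1/2$.

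To bound the cost, let $\tilde w(p)=\int_0^pw$. Then $|\tilde w(p)|\le p$, and $\tilde w$ vanishes beyond $16/R\le1/2$. By (1), Lemma 3(2) and integration by parts,
$$\sum_{x<t}F_w^{xx}=\int_0^1\tilde w(p)\sqrt{\frac{\alpha_t}{pq}}\ T_p^{t-1,t}\,dp.$$
This function vanishes at $r=0$. By Lemma 3(1), its cost is at most $C\sqrt{tk}\,R^{-3/2}$. The denominator of $G$ is at least $t/2$, so
$$\operatorname{cost}(G)\le C\sqrt{k/t}\,R^{-3/2}=\frac CR\sqrt{s/t}=\frac{C}{R\sqrt{\beta_s}}.$$

**Case 2: $t>s$.** Here $\ell=\sqrt{t/s}>1$. Split $I_s(t)$ by the value of $h$ into sets $U,V$ with $|U|\le|V|$. Then $|U|=\beta_s\ell$ and $|V|\ge\ell$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let
$$p_0=\frac tk,\qquad\omega=\frac{\sqrt{st}}{8k},\qquad w(p)=\chi\Big(\frac{p-p_0}\omega\Big),\qquad\mathcal P=U\times V.$$
We have $\omega\le p_0/8$ and $k\ge32$. On the support of $w$, therefore, $3/4\le p/p_0\le5/4$ and $q\ge1/3$.

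In the variable $z=(p-p_0)/\omega$,
$$\frac{\Lambda_{xy}}R=\frac{64\,pq}{p_0}\,\partial_z^2+\frac{8(q-p)}{\ell}\,\partial_z-\frac{(x-y)^2}{\ell^2}\cdot\frac{p_0}{4pq}.$$
Since $|x-y|\le4\ell$, the coefficients and their first two derivatives in $z$ are bounded on $[-2,2]$. This gives (a).

Every $x\in I_s(t)$ satisfies $x\le t+\sqrt t\le3k/4$. On the support of $w$, Lemma 3(4) thus gives $\sum_{j\le N}\kappa_j(x)^2\le C\sqrt{N/t}$. Multiplying by $4\omega(k+1)\le\sqrt{st}$ gives (b).

Next, consider the interval $|p-p_0|\le\sqrt t/(8k)$, on which $w=1$. There, every $x\in I_s(t)$ satisfies $|x-kp|\le3\sqrt t$, while $kpq\ge t/4$. Fact 2 gives $\pi_p(x)\ge c/\sqrt t$. Since $w\ge0$, we conclude that $\rho_w^{xy}\ge c$.

Finally, $G(0)=0$ because $U$ and $V$ are disjoint. By Lemma 3(1) and $\omega=\ell/(8R)$,
$$\operatorname{cost}(G)\le\frac{4\omega\sqrt{|U||V|}}{c\,|U||V|}\le\frac{C\ell}{R\sqrt{\beta_s\ell^2}}=\frac C{R\sqrt{\beta_s}}.\qquad∎$$

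### A.5 Putting it all together

Fix a constant $L\ge12C_0$ that is a power of two. From now on, $R$ ranges over the numbers $k2^i$, $i\in\mathbb Z$, that are at least $32L$. Let $R_0<64L$ be the smallest of them. Define
$$\phi_R=\sigma_R(1-\sigma_R)=\frac rR\,\sigma_R^2,\qquad\gamma_R=\operatorname{cost}(\phi_R),\qquad\psi_R=\sigma_{2R}^2-\sigma_R^2.$$
Direct computation gives
$$\sigma_{2R}-\sigma_R=\phi_R\,(1-\sigma_{2R}/2),\qquad\phi_{2R}=\frac12\phi_R+\frac{r\psi_R}{2R}.\tag{7}$$
By Lemma 1, the first identity implies
$$\operatorname{cost}(\sigma_{2R}-\sigma_R)\le\tfrac32\gamma_R,\qquad\operatorname{cost}(\psi_R)\le3\gamma_R.\tag{8}$$

Suppose first that $R\le Lk$. Apply Lemma 5 with $s=Lk/R$, for which $k/s=R/L\ge32$. Put $\eta=1-(r+1)G$, so that
$$r\psi_R=\big(r(r+1)\psi_R\big)\,G+(r\eta)\,\psi_R.$$
Lemma 1 gives
$$\|r(r+1)\psi_R\|\le4R(4R+1)+2R(2R+1)\le26R^2,$$
$$\|r\eta\|=\|(1-\sigma_1)(r+1)\eta\|\le2C_0R/L.$$
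We also have $\operatorname{cost}(G)\le C_0L/(R\sqrt{\beta_s})$. With (7) and (8), these bounds yield
$$\gamma_{2R}\le\Big(\frac12+\frac{3C_0}L\Big)\gamma_R+\frac{13C_0L}{\sqrt{\beta_s}}\le\frac34\gamma_R+\frac{C}{\sqrt{\beta_s}}.$$
If instead $R>Lk$, then $\|r\|=2k$ gives $\gamma_{2R}\le(\frac12+\frac{3k}R)\gamma_R\le\frac34\gamma_R$.

Each $s\in\mathcal D$ is used at most once. Unrolling the recursion, we get
$$\sum_{R\ge R_0}\gamma_R\le4\gamma_{R_0}+C\sum_{s\in\mathcal D}\beta_s^{-1/2}.\tag{9}$$

Since $\sigma_R\to1$ as $R\to\infty$,
$$\mathbf 1[r\ne0]=(\sigma_{R_0}-b_k)+\sum_{R\ge R_0}(\sigma_{2R}-\sigma_R).$$
Moreover,
$$\sigma_{R_0}-b_k=(r+1)\sigma_{R_0}\cdot(\sigma_1-b_k),\qquad\phi_{R_0}=(1-\sigma_{R_0})(\sigma_{R_0}-b_k).$$
As $R_0$ is bounded by a constant, both functions have cost at most $C\operatorname{cost}(\sigma_1-b_k)$. Let $t$ be a jump with the largest $\bar t$. By (8), (9) and Lemma 2,
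$$\operatorname{cost}(\mathbf 1[r\ne0])\le C\Big(\sqrt{k/\bar t}+\log k+\sum_{s\in\mathcal D}\beta_s^{-1/2}\Big).$$

It remains to absorb the first two terms. The largest $s^*\in\mathcal D$ is at least $(k+1)/2$, so all its windows have two points. Hence
$$\beta_{s^*}^{-1/2}=\sqrt{s^*/\bar t}\ \ge\ \sqrt{k/(2\bar t)}.\tag{10}$$
Also, $\beta_s\le2$ for every $s$, so the sum is at least $c\log k$. This proves the upper bound. ∎

## B Proof of Theorem 1: Lower Bound

Fix $s\in\mathcal D$ and write $\beta=\beta_s$. We show that $Q_n(h)\ge c/\sqrt\beta$. At least one query is always needed, so we may assume $\beta\le1/4$. Put $\tau=\lfloor\beta s\rfloor\le k/4$, and write $\hat x=\min(x,k-x)$.

### B.1 The function is almost constant away from the ends

**Lemma 6.** There is a set $W\subseteq\{\tau,\ldots,k-\tau\}$ such that $h$ is constant on $\{\tau,\ldots,k-\tau\}\setminus W$, and
$$|W\cap J|\le\beta\big(5|J|+2\sqrt{\hat x_0/s}\big)$$
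for every interval $J\subseteq\{0,\ldots,k\}$ and every $x_0\in J$.

*Proof.* Consider the integers $t$ with $\tau<t\le k-\tau$. Their windows cover $\{\tau,\ldots,k-\tau\}$, and each has $\ell_s(t)^2>\beta$. If $\ell_s(t)\le1$, the definition of $\beta$ forces $m_s(t)=0$. In all cases, then, $m_s(t)\le\beta\ell_s(t)$.

Let $\ell\le\ell'$ be the values of $\ell_s$ at two consecutive such integers. Then $\ell'\le\sqrt2\,\ell$, and the two windows share at least $2\lceil\ell\rceil-1\ge\ell$ points. If their majority values differed, each shared point would be in the minority of one window. This would give $\ell\le\beta(\ell+\ell')<\ell$, a contradiction.

So all these windows have the same majority value. Let $W$ be the set of points of $\{\tau,\ldots,k-\tau\}$ at which $h$ takes the other value. Each of the windows $I$ satisfies $|W\cap I|\le\beta|I|/2$.

Cover $W\cap J$ by such windows $I_s(t)$ with $t-1\in J$ or $t\in J$. Pass to a minimal subcover, in which every point lies in at most two windows. Then $|W\cap J|$ is at most $\beta$ times the size of their union. Each of these $t$ has $\bar t\le\hat x_0+|J|$, so the union extends beyond $J$ by at most $\sqrt{\hat x_0/s}+2|J|$ on either side. ∎

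### B.2 Random replacements

Put $\delta=1/(2s)$. Given $A$, choose a uniformly random injection $\varphi:A\to[n]\setminus A$. Form $B$ by replacing each $a\in A$ with $\varphi(a)$, independently with probability $\delta$.

Call an ordered pair of weights $(x,y)$ *exceptional* if
$$y\in W,\qquad\text{or}\qquad y<\min(x,\tau),\qquad\text{or}\qquad y>\max(x,k-\tau).$$

**Lemma 7.** For all $A$ and $S$, the pair $(|A\cap S|,|B\cap S|)$ is exceptional with probability at most $C\beta$.

*Proof.* Write $x=|A\cap S|$ and $Y=|B\cap S|$. The event $Y<\min(x,\tau)$ is empty if $\tau=0$. Otherwise it requires at least $\max(1,x-\tau+1)$ replacements among the $x$ elements of $A\cap S$. By Markov's inequality, its probability is at most
$$\frac{\delta x}{\max(1,x-\tau+1)}\le\delta\tau\le\beta/2.$$
The event $Y>\max(x,k-\tau)$ is symmetric.

For the event $Y\in W$, let $A_1=A\cap S$, $A_2=\varphi^{-1}(S)$ and $D=|A_1\triangle A_2|$. Given $\varphi$, the variable $Y$ is a sum of independent Bernoulli variables. Its variance is $\delta(1-\delta)D\ge D/(4s)$, and $|Y-x|\le D$.

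Let $x_0$ be a mode of this conditional law, with mass $\pi^*$. Then $\hat x_0\le\hat x+D$, and Fact 2 gives $\pi^*\le C\sqrt{s/(1+D)}$. By log-concavity, for $0<u<\pi^*$ the set $J_u=\{y:\Pr[Y=y\mid\varphi]>u\}$ is an interval containing $x_0$. Lemma 6 therefore gives
$$\Pr[Y\in W\mid\varphi]=\int_0^{\pi^*}|W\cap J_u|\,du\le\beta\big(5+2\pi^*\sqrt{\hat x_0/s}\big)\le C\beta\Big(1+\sqrt{\frac{\hat x}{1+D}}\Big).$$

By Jensen's inequality, it suffices to show that $\mathbb E[\hat x/(1+D)]\le18$. We may assume $\hat x>0$. Condition on $|A_2|=z$, so that $A_2$ is a uniform $z$-subset of $A$. The mean of $D$ is then
$$\mu=\frac{x(k-z)+(k-x)z}{k}\ge\hat x.$$
We have $D=2|A_1\setminus A_2|+z-x$, and the variance of a hypergeometric variable is at most its mean. Hence $D$ has variance at most $4\mu$, and Chebyshev's inequality gives $\Pr[D<\mu/2]\le16/\mu$. It follows that the conditional mean of $1/(1+D)$ is at most $18/\mu\le18/\hat x$. ∎

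### B.3 Putting it all together

Let $\Gamma$ be the transition matrix of the replacement step, with its diagonal set to zero. Its entries depend only on $|A\setminus B|$, so it is symmetric. Its row sums are equal, and thus
$$\|\Gamma\|=1-(1-\delta)^k\ge1-e^{-1/2}.$$

Fix $S$. Let $\Gamma'$ keep only the entries of $\Gamma$ for which $(|A\cap S|,|B\cap S|)$ is exceptional. Its row sums are at most $C\beta$ by Lemma 7, and its column sums are at most $1$. The Schur test gives $\|\Gamma'\|\le C\sqrt\beta$.

If $h(x)\ne h(y)$, then $(x,y)$ or $(y,x)$ is exceptional. Indeed, if both weights lie in $\{\tau,\ldots,k-\tau\}$, one of them is in $W$. Otherwise the smaller is below $\tau$ or the larger is above $k-\tau$.

Hence $\Gamma_S\le\Gamma'+\Gamma'^{\top}$ entrywise, and $\|\Gamma_S\|\le C\sqrt\beta$. Fact 1 completes the proof. ∎

## C Proof of Theorem 2

We show that a function with $\nu$ jumps needs $c\log(k+1)/\nu$ queries. For $1\le R\le k$, let $P_R$ be the symmetric stochastic matrix that moves to a uniform $k$-set at distance $R$. Put
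$$\Gamma=\sum_{R=1}^k\frac1RP_R,\qquad\text{so that}\qquad\|\Gamma\|=\sum_{R=1}^k\frac1R\ge\ln(k+1).$$
Fix $S$. Let $\Gamma^{xy}$ be the block of $\Gamma$ with rows $|A\cap S|=x$ and columns $|B\cap S|=y$.

**Lemma 8.** If $x\ne y$, then $\|\Gamma^{xy}\|\le1/|y-x|$.

*Proof.* Fix a row $A$. List its elements in random order as $a_1,\ldots,a_k$, and independently draw a uniform sequence of distinct elements $a'_1,\ldots,a'_k$ outside $A$. Put
$$\xi_i=\mathbf 1[a'_i\in S]-\mathbf 1[a_i\in S],\qquad Y_R=x+\xi_1+\cdots+\xi_R.$$
The sum of row $A$ of $\Gamma^{xy}$ is $\sum_R\frac1R\Pr[Y_R=y]$.

We use the cycle lemma [7] in the following form. If $R$ numbers from $\{-1,0,1\}$ have sum $d\neq0$, then exactly $|d|$ of their $R$ cyclic shifts have partial sums that first reach $d$ at step $R$. Since the $\xi_i$ are exchangeable,
$$\frac{|y-x|}R\Pr[Y_R=y]=\Pr[\text{the walk first visits }y\text{ at step }R].$$
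The events on the right are disjoint, so the row sum is at most $1/|y-x|$. The same bound holds for the columns by symmetry, and the Schur test applies. ∎

For a jump $t$, consider the submatrix of $\Gamma$ with rows $|A\cap S|<t$ and columns $|B\cap S|\ge t$. The norm of a block matrix is at most the norm of the matrix of its block norms. Write $x=t-1-i$ and $y=t+j$. By Lemma 8, the submatrix has norm at most that of $(1/(i+j+1))_{i,j\ge0}$, which is at most $\pi$ by Hilbert's inequality [8].

The symmetric matrix formed by this submatrix and its transpose has the same norm. Any two weights with different values of $h$ are separated by a jump, so $\Gamma_S$ is entrywise at most a sum of $\nu$ such matrices. Thus $\|\Gamma_S\|\le\pi\nu$, and Fact 1 proves the theorem. ∎

## D Proofs of Theorem 3 and Corollary 1

**Corollary 1.** If $t$ is a jump, then $m_s(t)\ge1$, and so $\beta_s\ge\min(\sqrt{s/\bar t},\ \bar t/s)$. Theorem 1 gives
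$$Q_n(h)\le C\sum_{s\in\mathcal D,\ s\le\bar t}(\bar t/s)^{1/4}+C\sum_{s\in\mathcal D,\ s>\bar t}\sqrt{s/\bar t}.$$
Both sums are geometric, and their total is $O(\bar t^{\,1/4}+\sqrt{k/\bar t})$. ∎

**Threshold functions.** The only jump is $t$, and $\bar t=t$. The window $I_s(t)$ is evenly split, so $\beta_s\ge\min(1,t/s)$. Theorem 1 gives the upper bound $O(\log k+\sqrt{k/t})$.

Theorem 1 and (10) give the lower bound $\Omega(\sqrt{k/t})$, and Theorem 2 gives $\Omega(\log k)$. ∎

**Exact-weight functions.** The jumps are $t$ and $t+1$. Corollary 1 gives the upper bound, and Theorem 1 with (10) gives the lower bound $\Omega(\sqrt{k/t})$.

For the other term, take $s=1$. A window $I_1(u)$ with $m_1(u)>0$ contains $t$ and has $m_1(u)=1$. Since $t\le k/2$, containing $t$ implies $t\le\bar u+\lceil\sqrt{\bar u}\,\rceil\le2\bar u$. Thus $\beta_1\le\sqrt{2/t}$, and Theorem 1 gives $Q_n(h)=\Omega(t^{1/4})$. ∎
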